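# Large Stable Networks Can Require N−2 Anchor Nodes for Identification via Joint Diagonalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Joint diagonalization (JD) of correlation matrices recovers the equations of a linear structural equation model, but not the node to which each equation belongs. Two remedies have been proposed: a few anchor nodes with known in-links, and the requirement that the network be stable. This paper determines their combined worst-case power when the input statistics are unknown. For any fixed bound r ∈ (0,1] on the spectral radius and all sufficiently large N, the worst N-node network requires exactly N−2 optimally placed anchors, only one fewer than without stability. The lower bound holds on an open set of dense networks, even if all weights are known to have magnitude below 1+ε, for any fixed ε > 0. If they are known to have magnitude below 1, no anchor is needed. A second, explicit construction gives, for every N ≥ 4, at least (N−2⌈√N⌉+1)! networks of spectral radius zero that can generate identical data.**

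***Index Terms*—Structural equation models, joint diagonalization, anchor nodes, stability, identifiability.**

## I. Introduction

Structural equation models (SEMs) describe directed interactions in biological, social and financial networks, including those with feedback. The inputs driving such networks are often unobserved. If their variances change sufficiently over time, joint diagonalization (JD) of the output correlation matrices still recovers the structural equations, up to order and scale [8], [10]. It remains to assign each equation to its node, and different assignments give different networks.

Shen, Fu, Giannakis and Sidiropoulos [10] proposed making this assignment with *anchor nodes*, whose in-links are known beforehand; see also [6]. Their Theorem 1 asserts that two known nonzero entries per column of the adjacency matrix suffice, from which they infer that two anchors do. This assertion is incorrect as stated (Example 1 below). Without further prior knowledge, the anchors must meet every directed cycle, so a complete graph on $N$ nodes needs $N-1$. This is the feedback vertex set bound used by Sharifian, Salehkaleybar and Kiyavash [9] for interventions.

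That bound counts every algebraically valid assignment as a competitor, including those whose dynamics diverge. For a network observed at equilibrium, it is natural to discard these, and doing so can be decisive. Lacerda, Spirtes, Ramsey and Hoyer [4] proved that a stable network with disjoint cycles has no stable competitor, however many cycles it has. Their stability filter remains in use [5]. They also noted that intersecting cycles can leave several stable candidates. Rothenhäusler, Heinze, Peters and Meinshausen [8] obtained uniqueness under a different condition, namely that all cycle products have magnitude below one. These results leave open whether stability, perhaps with a large margin, keeps the number of anchors well below $N$.

The present paper answers this question with three results.

- For every fixed stability margin and all large $N$, some network requires $N-2$ anchors. All weights involved have magnitude below $1+\epsilon$ (Theorem 1).
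- For $N\ge6$, every stable network is identified among stable networks by some set of $N-2$ anchors (Theorem 2).
- For $N\ge4$, the same data can be generated by $(N-O(\sqrt N))!$ nilpotent networks, out of at most $N!$ candidates (Theorem 3).

For comparison, disjoint copies of a small ambiguous network of the kind noted in [4] force only a constant fraction of the nodes to be anchors, and give only exponentially many stable candidates. We know of no stronger earlier bounds under stability.

Section II states the problem, and Section III develops the main construction. Section IV proves the matching anchor bounds, Section V gives the explicit example, and Section VI concludes.

*Notation.* Matrices and vectors are bold, $\rho(\cdot)$ is the spectral radius, and $1\{\cdot\}$ is an indicator. The all-ones vector and matrix are $\mathbf 1$ and $\mathbf J$. The $2\times2$ principal submatrix of $\mathbf X$ on the ordered pair $(i,j)$ is $\mathbf X_{[ij]}$.

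## II. Preliminaries and Problem Statement

### A. Background

A *network* is a real $N\times N$ matrix $\mathbf A$ with zero diagonal for which $\mathbf H:=\mathbf I-\mathbf A$ is invertible. Its outputs obey

$$\mathbf y_t=\mathbf A\mathbf y_t+\mathbf B\mathbf x_t, \tag{1}$$

where $\mathbf B$ is diagonal and nonsingular. Neither $\mathbf B$ nor the statistics of $\mathbf x_t$ are known. As in [10], we assume the following.

**(as0)** The input correlation matrix is constant on each of $M$ time segments, and equals $\mathbf R_m^x$ on segment $m$.

**(as1)** The inputs have zero mean, and each $\mathbf R_m^x$ is diagonal.

**(as2)** The $M\times N$ matrix of input variances has pairwise linearly independent columns (Kruskal rank at least two).

Call a permutation $\pi$ *admissible* if $h_{\pi(i)i}\ne0$ for all $i$. The corresponding *reassignment* of $\mathbf A$ is

$$\mathbf A^\pi:=\mathbf I-\mathbf H^\pi,\qquad h^\pi_{ij}:=h_{\pi(i)j}/h_{\pi(i)i}. \tag{2}$$

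It hands the equation of node $\pi(i)$ to node $i$. The next fact is known [4], [8]; Appendix A includes a proof.

**Lemma 1:** *Under (as0)–(as2), the networks compatible with the output correlation matrices are exactly the reassignments of $\mathbf A$. Each can generate the very same samples $\{\mathbf y_t\}$. Row $i$ of $\mathbf A^\pi$ equals row $i$ of $\mathbf A$ if and only if $\pi(i)=i$.*

Node $i$ is an *anchor* if row $i$ of $\mathbf A$ is known exactly.

**Example 1.** Let $N\ge5$, draw all off-diagonal weights independently from a continuous distribution, and let nodes 1, 2, 3 be anchors. Almost surely, each column has at least two known nonzero off-diagonal entries, as [10, Theorem 1] requires. Yet the transposition $(4\,5)$ gives a different network with the same data and the same known entries. The proof in [10] places the ambiguity on the columns of $\mathbf H$ in its Eq. (31), whereas it acts on the rows.

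### B. Problem Setup

**Definition 1.** For $0<r\le1$, a network is *$r$-stable* if $\rho(\mathbf A)<r$. It is *stable* if it is 1-stable.

**Definition 2.** The *anchor number* $\nu_r(\mathbf A)$ of an $r$-stable network is the smallest size of a node set $\mathcal S$ such that no other $r$-stable reassignment agrees with $\mathbf A$ on the rows in $\mathcal S$.

The set $\mathcal S$ may depend on $\mathbf A$. A lower bound on $\nu_r$ therefore also applies to anchors selected adaptively, with unlimited data and computation.

**Problem statement:** Given $r$, find the maximum of $\nu_r(\mathbf A)$ over all $r$-stable networks on $N$ nodes.

## III. Construction of Ambiguous Stable Networks

The aim is a network with two groups of nodes, such that any two nodes of a group can exchange equations without losing stability. We first show that the effect of an exchange depends only on $2\times2$ blocks of the powers of $\mathbf A$, and find suitable blocks. We then realize these blocks approximately for all such pairs at once.

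### A. Exchanging two equations

Suppose $a_{ij}a_{ji}\neq0$, and let $\mathbf A^{(ij)}$ be the reassignment by the transposition of $i$ and $j$. Then $\mathbf H^{(ij)}=\mathbf Q^{-1}\mathbf H$, where $\mathbf Q$ agrees with $\mathbf I$ except for the block

$$\mathbf Q_{[ij]}=\begin{bmatrix}0&-a_{ij}\\-a_{ji}&0\end{bmatrix},\qquad \det\mathbf Q=-a_{ij}a_{ji}. \tag{3}$$

Consequently,

$$\mathbf I-w\mathbf A^{(ij)}=\mathbf Q^{-1}\big[(\mathbf I-w\mathbf A)+(1-w)(\mathbf Q-\mathbf I)\big].$$

If $\mathbf A^{d+1}=\mathbf 0$, then $\mathbf I-w\mathbf A$ has determinant one and inverse $\sum_{t=0}^dw^t\mathbf A^t$. The matrix determinant lemma gives

$$\det(\mathbf I-w\mathbf A^{(ij)})=\frac{-1}{a_{ij}a_{ji}}\det\Big(\mathbf I_2-(1-w)\sum_{t=0}^d w^t(\mathbf A^t)_{[ij]}\,(\mathbf I_2+\mathbf A_{[ij]})\Big). \tag{4}$$

Consider the target blocks

$$(\mathbf A^t)_{[ij]}=\begin{bmatrix}0&\phi_t\\-\psi_t&0\end{bmatrix},\qquad t=1,\ldots,d, \tag{5}$$

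with $\phi_1=\psi_1=1$. Write $\phi(w):=\sum_t\phi_tw^t$, $\psi(w):=\sum_t\psi_tw^t$, and $\xi:=w(1-w)$. Under (5), the right side of (4) becomes

$$\begin{aligned}\Delta(w)&=1-(1-w)(2-\phi-\psi)+2(1-w)^2(1+\phi\psi)\\&=1+\tfrac12\Big\{[1+2(1-w)\phi]\,[1+2(1-w)\psi]-(1+4\xi)\Big\}.\end{aligned} \tag{6}$$

Negating all the blocks in (5) is conjugation by $\mathrm{Diag}(1,-1)$, and gives the same $\Delta$.

**Lemma 2:** *For every $r>0$ there are real polynomials $\phi,\psi$ of the form $w+O(w^2)$ such that $|\Delta(w)|\ge1/2$ for all complex $|w|\le1/r$.*

*Proof:* The functions

$$\phi_\infty:=w\,\frac{e^{2\xi}-1}{2\xi},\qquad \psi_\infty:=w\,\frac{(1+4\xi)e^{-2\xi}-1}{2\xi}$$

are entire in $w$, have real Taylor coefficients, and equal $w+O(w^2)$. They turn the two square brackets in (6) into $e^{2\xi}$ and $(1+4\xi)e^{-2\xi}$, so that $\Delta\equiv1$. Their Taylor polynomials converge uniformly on $|w|\le1/r$. Truncation at a sufficiently high degree $d$ proves the claim. ■

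### B. A low-rank substitute for a linear order

The two nodes in (5) play different roles, which we assign by ordering each group. Prescribing $d$ powers will use $d$ dimensions per rank-one term, and the exact order matrix has too high a rank for this. Its approximate rank, however, is known to be polylogarithmic; see, e.g., [1]. Appendix B proves the version needed here.

**Lemma 3:** *For $n\ge3$ there are $O(\log^7n)$ pairs of vectors $\mathbf f_c,\mathbf g_c\in[-1,1]^n$ such that $\mathbf K:=\sum_c\mathbf f_c\mathbf g_c^\top$ satisfies*

$$|K(k,\ell)-1\{k<\ell\}|\le1/\log_2n\qquad\forall k,\ell.$$

*Moreover, for each $c$ there are at least $\lfloor n/3\rfloor$ indices at which both $\mathbf f_c$ and $\mathbf g_c$ vanish.*

### C. Realizing the target blocks

Let $n:=\lceil N/2\rceil$. Split the nodes into a positive group $1^+,\ldots,n^+$ and a negative group $1^-,\ldots,\lfloor N/2\rfloor^-$. Call $k^+$ and $k^-$ *twins*, and identify the signs with $\pm1$.

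**Proposition 1:** *Fix $d$ and real numbers $\{\phi_t,\psi_t\}_{t=1}^d$ with $\phi_1=\psi_1=1$. For all large $N$ there is a network with $\mathbf A^{d+1}=\mathbf 0$ and*

$$[\mathbf A^t]_{k^\alpha,\ell^\beta}=\beta\big(\phi_t1\{k<\ell\}-\psi_t1\{k>\ell\}\big)+o(1),\qquad t=1,\ldots,d, \tag{7}$$

*where the error tends to zero uniformly over all entries as $N\to\infty$.*

*Proof:* Take $\mathbf K$ from Lemma 3, and append the reversed pairs $(\mathbf g_c,\mathbf f_c)$ to its list. This gives $L=O(\log^7N)$ pairs with

$$\mathbf K_t:=\phi_t\mathbf K-\psi_t\mathbf K^\top=\sum_{c=1}^L\gamma_{c,t}\mathbf f_c\mathbf g_c^\top,\qquad\gamma_{c,t}\in\{\phi_t,-\psi_t\}.$$

The entries of $\mathbf K_t$ are $O(1)$, and $\mathbf K_1$ is exactly skew-symmetric.

**S1. Flat vectors.** Let $\mu:=\lceil\sqrt N\rceil$. Call a unit vector *flat* if its entries have magnitude at most $\mu^{-1/2}$. Any set of $\mu+2L$ nodes supports a flat vector orthogonal to $2L$ given vectors. To see this, intersect the cube $[-1,1]^{\mu+2L}$ with the orthogonality constraints. A vertex of this nonempty polytope has at least $\mu$ coordinates equal to $\pm1$, and is flat after normalization.

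**S2. Cancellation between twins.** Define $\mathbf u_c,\mathbf v_c\in\mathbb R^N$ by

$$u_c(k^\alpha):=f_c(k),\qquad v_c(k^\alpha):=\alpha\, g_c(k).$$

For even $N$, the contributions of twins cancel, so

$$\mathbf v_c^\top\mathbf u_{c'}=0\qquad\forall c,c'. \tag{8}$$

In this case set $\boldsymbol\zeta:=\mathbf 0$.

For odd $N$, the inner product equals $g_c(n)f_{c'}(n)$. Use S1 to choose a flat $\boldsymbol\zeta$ supported on the negative group and orthogonal to all $\mathbf u_c,\mathbf v_c$. Replace $\mathbf u_c$ by $\mathbf u_c+f_c(n)\boldsymbol\zeta$, and $\mathbf v_c$ by $\mathbf v_c-g_c(n)\boldsymbol\zeta$. Then (8) holds as well.

In both cases, the entries of $\mathbf u_c,\mathbf v_c$ have magnitude at most 2. Let $\mathbf C_t:=\sum_c\gamma_{c,t}\mathbf u_c\mathbf v_c^\top$. For $i=k^\alpha$ and $j=\ell^\beta$,

$$C_t(i,j)=\beta K_t(k,\ell)+\beta\zeta_iK_t(n,\ell)-\zeta_jK_t(k,n)-\zeta_i\zeta_jK_t(n,n). \tag{9}$$

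Thus $\mathbf C_t$ has the entries required in (7). Also, $\mathbf C_1$ has zero diagonal, because $\mathbf K_1$ is skew-symmetric and $\zeta_i\ne0$ only in the negative group.

**S3. Delay lines.** For $1\le c\le L$ and $1\le s\le d-1$, choose a set of $\mu+2L$ nodes $k^+$ with $f_c(k)=g_c(k)=0$. These sets can be chosen pairwise disjoint, since $Ld(\mu+2L)\le\lfloor n/3\rfloor$ for large $N$. On each set, place a flat vector $\mathbf z_{c,s}$ orthogonal to all $\mathbf u_{c'},\mathbf v_{c'}$. These flat vectors are orthonormal. Put $\mathbf z_{c,0}:=\mathbf u_c$, and define

$$\mathbf A:=\sum_{c=1}^L\Big[\sum_{s=0}^{d-1}\gamma_{c,s+1}\mathbf z_{c,s}\mathbf v_c^\top+\sum_{s=1}^{d-1}\mathbf z_{c,s-1}\mathbf z_{c,s}^\top\Big]. \tag{10}$$

The terms with $s=0$ sum to $\mathbf C_1$. Every other term is an outer product of vectors with disjoint supports. Hence $\mathbf A$ has zero diagonal.

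**S4. Powers.** By (8) and the orthogonality in S3, we have $\mathbf A\mathbf z_{c,0}=\mathbf 0$, and $\mathbf A\mathbf z_{c,s}=\mathbf z_{c,s-1}$ for $s\ge1$. Multiplying (10) on the left by $\mathbf A^{t-1}$ gives

$$\mathbf A^t=\sum_{c=1}^L\Big[\sum_{s=0}^{d-t}\gamma_{c,s+t}\mathbf z_{c,s}\mathbf v_c^\top+\sum_{s=t}^{d-1}\mathbf z_{c,s-t}\mathbf z_{c,s}^\top\Big].$$

For $t=d+1$ both sums are empty. So $\mathbf A^{d+1}=\mathbf 0$, and $\mathbf I-\mathbf A$ is invertible.

For $t\le d$, the terms with $s=0$ sum to $\mathbf C_t$. The other terms of the first sum have distinct flat left factors, and those of the second have distinct flat right factors. Since the flat vectors have disjoint supports, each entry receives at most one contribution of each kind, even after summing over $c$. Therefore $\mathbf A^t-\mathbf C_t$ has entries $O(\mu^{-1/2})$, which proves (7). ■

## IV. Identifiability Analysis

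**Theorem 1:** *Fix $r\in(0,1]$ and $\epsilon>0$. For every $N\ge N_0(r,\epsilon)$, there are a nilpotent network $\mathbf A$ and a partition of its nodes into two groups such that, for any distinct $i,j$ in the same group:*

*(i) the reassignment $\mathbf A^{(ij)}$ exists and is $r$-stable;*

*(ii) the $(i,j)$ entries of $\mathbf A$ and $\mathbf A^{(ij)}$ have opposite signs; and*

*(iii) all entries of $\mathbf A$ and $\mathbf A^{(ij)}$ have magnitude below $1+\epsilon$.*

*Consequently, $\nu_r(\mathbf A)\ge N-2$. Every network sufficiently close to $\mathbf A$ is also $r$-stable, satisfies (i)–(iii), and obeys the same bound.*

*Proof:* Choose $\phi,\psi$ and $d$ by Lemma 2; they depend only on $r$. Let $\mathbf A$ be given by Proposition 1. For $i=k^\alpha$ and $j=\ell^\alpha$ with $k<\ell$, the blocks $(\mathbf A^t)_{[ij]}$ converge to $\alpha$ times those in (5), uniformly over such pairs. In particular $a_{ij}a_{ji}\to-1$, so the transposition is admissible.

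The right side of (4) is continuous in $w$ and the $4d$ block entries near these limits. It therefore converges to $\Delta(w)$, uniformly over the pairs and over $|w|\le1/r$. For large $N$ it has no zero in this disk. An eigenvalue $\lambda$ of $\mathbf A^{(ij)}$ with $|\lambda|\ge r$ would give the zero $w=1/\lambda$, so (i) holds.

By (2), the exchange alters only rows $i$ and $j$. For $p\notin\{i,j\}$, the new entries are

$$a^{(ij)}_{ij}=\frac1{a_{ji}},\qquad a^{(ij)}_{ji}=\frac1{a_{ij}},\qquad a^{(ij)}_{ip}=-\frac{a_{jp}}{a_{ji}},\qquad a^{(ij)}_{jp}=-\frac{a_{ip}}{a_{ij}}. \tag{11}$$

Together with (7) for $t=1$, this gives (ii) and (iii).

Any set of at most $N-3$ anchors misses two nodes $i,j$ of one group. Then $\mathbf A^{(ij)}$ is a different $r$-stable network with the same anchor rows, so $\nu_r(\mathbf A)\ge N-2$. Finally, $\rho(\mathbf A)<r$ and (i)–(iii) are finitely many open conditions. ■

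If a single group were possible, the bound would rise to $N-1$. A trace identity rules this out.

**Theorem 2:** *If $N\ge6$ and $r\in(0,1]$, every $r$-stable network satisfies $\nu_r(\mathbf A)\le N-2$.*

*Proof:* It suffices to find a pair whose exchange is inadmissible or unstable, and anchor all other nodes. Suppose instead that every $\mathbf A^{(ij)}$ exists and is stable.

A stable real $N\times N$ matrix $\mathbf X$ has $\det(\mathbf I-\mathbf X)>0$ and $|\mathrm{tr}\,\mathbf X^t|<N$ for $t\ge1$. Hence (3) forces $q_{ij}:=-a_{ij}a_{ji}>0$ for all $i\ne j$, and

$$\sum_{i<j}q_{ij}=-\tfrac12\mathrm{tr}\,\mathbf A^2<N/2. \tag{12}$$

From (11),

$$-\frac{q_{ij}}2\,\mathrm{tr}\big[(\mathbf A^{(ij)})^2\big]=1-\sum_{k\ne i,j}(a_{ij}a_{jk}a_{ki}+a_{ji}a_{ik}a_{kj})+q_{ij}\sum_{\substack{k<\ell\\k,\ell\notin\{i,j\}}}q_{k\ell}.$$

Sum this identity over $i<j$. By (12), the left side is less than $N^2/4$. The right side is at least

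$$\binom N2-\mathrm{tr}\,\mathbf A^3>\frac{N(N-3)}2.$$

For $N\ge6$ we have $N(N-3)/2\ge N^2/4$, a contradiction. ■

**Corollary 1:** *For each fixed $r\in(0,1]$ and all sufficiently large $N$, the maximum of $\nu_r(\mathbf A)$ over $r$-stable networks is exactly $N-2$.*

**Remark 1 (Comparison with [8]):** The bound $1+\epsilon$ in (iii) cannot be replaced by 1. Suppose all $|a_{ij}|<1$ and $\pi(i)\ne i$. Then entry $(i,\pi(i))$ of $\mathbf A^\pi$ has magnitude $1/|a_{\pi(i)i}|>1$. Thus a known weight bound of 1 identifies the network without anchors, a special case of the result in [8]. For large stable networks, any fixed relaxation of this bound raises the worst-case requirement from zero anchors to $N-2$.

**Remark 2 (Comparison with [10]):** The open set in Theorem 1 contains a box in which all off-diagonal weights are nonzero. Independent uniform weights on this box require $N-2$ anchors with probability one, so a genericity assumption does not help. Nor does scattering the known entries: an exchange alters only two rows, so the known entries must occupy at least $N-2$ rows.

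**Remark 3 (Edge sets):** The ambiguity also affects which edges are detected. Of two nodes $i,j$ in a group, at least one, say $i$, has a twin $i'$. By (7) and (11), $a_{ii'}=o(1)$ while $|a^{(ij)}_{ii'}|=1+o(1)$. Thresholding the magnitudes at $1/2$ therefore gives different graphs.

## V. An Explicit Example

Theorem 1 is asymptotic, and exhibits only quadratically many competitors. The following example applies at every size $N\ge4$, and has factorially many competitors of spectral radius zero. The price is that its weights grow with $N$.

It uses Brauer's rank-one eigenvalue shift [2] and the companion realization of a spectrum with one positive and otherwise negative eigenvalues [3]. The coefficients are packed into about $\sqrt N$ rows, in the spirit of [7].

**Theorem 3:** *Let $N\ge4$ and $h:=\lceil\sqrt N\rceil$. There is a nilpotent network with at least $(N-2h+1)!$ distinct nilpotent reassignments, itself included. Identifying it among nilpotent networks requires at least $N-4h+3$ anchors.*

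*Proof:* Set

$$T_k:=\binom{N-1}k(N-1)^{-k},\qquad p_k:=T_{k-1}-T_k.$$

Then $T_0=T_1=1$, $T_N=0$, and $p_1=0$. Let $m:=N-h+1$. Call a node an *exit* if it equals $m$, or is less than $m$ and congruent to 1 modulo $h$. There are $\lceil N/h\rceil\le h$ exits. For $1\le k\le N$, let $e(k)$ be the largest exit not exceeding $k$, so that $0\le k-e(k)\le h-1$.

Reading node $N+1$ as node 1, define $\mathbf P$ by the following entries, with all others zero:

- $P_{i,i+1}:=1$ if $i$ is not an exit;
- $P_{e,e+1}:=T_{e'-1}/T_{e-1}$ if $e<e'$ are consecutive exits;
- $P_{e,\,N+1-(k-e)}:=p_k/T_{e-1}$ for $1\le k\le N$, where $e=e(k)$.

Entries of the third kind lie in columns $\{1,m+1,\ldots,N\}$. The row sums telescope to one, and the diagonal is zero because $p_1=0$.

*Spectrum.* Regard $P_{ij}$ as the weight of an arc from $i$ to $j$. Each arc increases the index or enters node 1, so every cycle passes through node 1. For each $k\ge2$ there is exactly one cycle of length $k$. It walks from node 1 to $e(k)$, jumps, and returns in $k-e(k)$ further steps. Its weight telescopes to $p_k$. As no two cycles are disjoint,

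$$\det(\mathbf I-w\mathbf P)=1-\sum_{k=1}^Np_kw^k=(1-w)\Big(1+\frac w{N-1}\Big)^{N-1}.$$

Now define

$$\mathbf A:=\mathbf I-\mathbf J+(N-1)\mathbf P. \tag{13}$$

It has zero diagonal, and $\mathbf A\mathbf 1=\mathbf 0$. On the quotient of $\mathbb R^N$ by the span of $\mathbf 1$, the matrix $\mathbf J$ acts as zero, and $\mathbf P$ has the single eigenvalue $-1/(N-1)$. Hence $\mathbf A$ is nilpotent.

*Reassignments.* Let

$$\mathcal F:=\{1,m+1,\ldots,N\}\cup\{e+1:e\text{ is an exit}\},$$

which has at most $2h-1$ elements. For a permutation $\tau$ fixing $\mathcal F$ pointwise, define $\mathbf P_\tau$ by $[\mathbf P_\tau]_{\tau(i)\tau(j)}:=P_{ij}$.

The exit rows of $\mathbf P$ are supported in $\mathcal F$, so they reappear unchanged as rows of $\mathbf P_\tau$. The other rows are the standard unit vectors indexed by the complement of $\{e+1:e\text{ is an exit}\}$, and $\tau$ preserves that complement. Thus $\mathbf P_\tau$ is a row permutation of $\mathbf P$.

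It follows that $\mathbf J-(N-1)\mathbf P_\tau$ is a row permutation of $\mathbf H$ with unit diagonal. Replacing $\mathbf P$ by $\mathbf P_\tau$ in (13) therefore gives a reassignment of $\mathbf A$. It is similar to $\mathbf A$, and hence nilpotent.

The matrix $\mathbf P_\tau$ determines $\tau$. Indeed, $\tau(1)=1$; if $i$ is an exit, then $\tau(i+1)=i+1$; and otherwise $\tau(i+1)$ is the only nonzero position in row $\tau(i)$. This yields at least $(N-2h+1)!$ distinct reassignments.

*Anchors.* Suppose three non-anchors $i<j<k$ lie strictly between two consecutive exits. Let $\tau$ interchange the adjacent blocks $(i+1,\ldots,j)$ and $(j+1,\ldots,k)$, keeping the order within each. It fixes $\mathcal F$ and the exits. The successors of $i,j,k$ become $j+1,k+1,i+1$, respectively, and no other row changes. This gives a nilpotent competitor with the same anchor rows.

An identifying set thus omits at most two nodes from each of the at most $h-1$ gaps between exits. At most $2h-1$ nodes lie outside these gaps, so it omits at most $4h-3$ nodes in total. ■

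For $N=64$, the size simulated in [10], this network has at least $49!$ nilpotent reassignments and requires at least 35 anchors.

## VI. Conclusions

For large networks with unknown input statistics, stability lowers the worst-case number of anchors from $N-1$ to exactly $N-2$. No fixed stability margin lowers it further. Stability can also leave $(N!)^{1-o(1)}$ candidates. A guarantee with few anchors must therefore use other information, such as input statistics, graph structure, or a bound on cycle products.

These are worst-case results for dense networks, and the threshold $N_0(r,\epsilon)$ has not been optimized. Open questions include a) the worst-case anchor number at bounded degree; b) its exact value when competitors must be nilpotent; and c) the largest possible fraction of stable reassignments.

## Appendix

### A. Proof of Lemma 1

Suppose $\mathbf A'$ explains the same output correlations. Put $\mathbf W:=(\mathbf I-\mathbf A')\mathbf H^{-1}$ and $\mathbf D_m:=\mathbf B\mathbf R_m^x\mathbf B$. Then every $\mathbf W\mathbf D_m\mathbf W^\top$ is diagonal. By (as2), the diagonal matrices $\mathbf D:=\sum_m\mathbf D_m$ and $\mathbf D':=\mathbf W\mathbf D\mathbf W^\top$ are positive definite.

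The matrix $\mathbf O:=(\mathbf D')^{-1/2}\mathbf W\mathbf D^{1/2}$ is orthogonal, and every $\mathbf O\mathbf D^{-1}\mathbf D_m\mathbf O^\top$ is diagonal. By (as2), the common eigenspaces of the matrices $\mathbf D^{-1}\mathbf D_m$ are the coordinate axes. Hence $\mathbf O$ is a signed permutation matrix, and $\mathbf W$ permutes and rescales rows. The unit diagonal of $\mathbf I-\mathbf A'$ then forces (2).

Conversely, $\mathbf A^\pi$ satisfies (1) with the same outputs, inputs $x_{\pi(i)t}$, and gains $b_{\pi(i)\pi(i)}/h_{\pi(i)i}$. These inputs obey (as0)–(as2). The last assertion holds because the rows of $\mathbf H$ are linearly independent. ■

### B. Proof of Lemma 3

Let $b:=\lceil\log_2n\rceil$. Represent index $k$ by the binary digits $k_1\cdots k_b$ of $k-1$, most significant first. Give each binary string $\omega$ of length less than $b$ an independent uniform sign $\sigma_\omega$, and set

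$$X(k):=\sum_{t:\,k_t=0}\sigma_{k_1\cdots k_{t-1}},\qquad Y(\ell):=\sum_{t:\,\ell_t=1}\sigma_{\ell_1\cdots\ell_{t-1}}.$$

Then $|X(k)|,|Y(\ell)|\le b$. The expectation of $X(k)Y(\ell)$ counts the positions $t$ at which the preceding digits agree, $k_t=0$, and $\ell_t=1$. It therefore equals $1\{k<\ell\}$.

Average $s:=\lceil2b^6\ln(4n^2)\rceil$ independent copies of $X(k)Y(\ell)$. By Hoeffding's inequality, the error exceeds $1/b$ with probability at most $2e^{-s/(2b^6)}\le1/(2n^2)$. Some outcome is thus accurate for all $n^2$ pairs. Dividing each copy of $X$ and $Y$ by $\sqrt s$ gives $s$ pairs of vectors with entries in $[-1,1]$.

Finally, divide the indices into three parts of size at least $\lfloor n/3\rfloor$, and split each outer product into its nine blocks. The sum is unchanged, and the two vectors of each new pair both vanish on at least one whole part. ■
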